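# Identifying Instantaneous Feedback from Longitudinal Data with Arbitrarily Autocorrelated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The previous measurement of an outcome is a convenient instrument for orienting instantaneous feedback, but its validity rests on errors that have no memory. We ask what can be identified when the errors may be Gaussian and their autocorrelation is completely unknown. The answer depends on the terms at the longest lag of each structural equation, which we assume form a nonsingular matrix. The equation of an outcome is globally identifiable if and only if prior knowledge excludes both confounding of that outcome and a cycle of longest-lag terms through it. The instantaneous graph may contain arbitrary cycles, and the other outcomes may be arbitrarily confounded. For $Q\ge 3$ stationary outcomes and $L$ lags, the worst-case number of visits needed lies between $(Q+1)L$ and $(3Q+1)L+1$. When each outcome has only its own lag and there is no confounding, a moment estimator recovers the cyclic graph and estimates its effects at the root-$n$ rate.

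**Keywords:** Causal discovery, Directed cyclic graph, Global identifiability, Lagged instrument, Serial correlation.

## 1. Introduction

In a cohort study, the outcomes recorded at one visit may already have influenced each other, often in both directions. Such feedback is hard to learn from observational data. Even with independent non-Gaussian errors, a linear cyclic model is determined only up to the reversal of its cycles (Lacerda et al., 2008; Sharifian et al., 2025).

Jin et al. (2025) removed this ambiguity by placing an instrumental variable on every cycle. They argued that longitudinal data supply such instruments, because an outcome tends to remember its own past for longer than the past of other outcomes. In their HIV application, the only lagged cause found for each outcome was its own previous value.

Their errors are independent across visits. This is a strong requirement, since the unrecorded causes of depression or kidney function are unlikely to be drawn afresh every six months. Serial correlation is also the standard objection to lagged instruments (Reed, 2015; Bellemare et al., 2017). If outcome $q$ affects outcome $p$, then the previous value of $p$ contains the previous error of $q$. It is then in general correlated with the current error of $q$, and cannot instrument the effect of $p$ on $q$. We therefore ask: *does an outcome's memory of its own past still identify feedback when its error has an arbitrary memory too?*

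Existing results do not cover this case. Work on simultaneous equations either specifies the error dynamics (Fair, 1970) or relies on exogenous variables (Hatanaka, 1975). Beaudry et al. (2024) use parametric shock dynamics as the source of identification, whereas here they are a nuisance and may be absent. Recent results for Gaussian autoregressions use serially independent errors, together with acyclicity (Reale et al., 2026) or equal variances (Seyedi HasanAbadi et al., 2026). Recent characterizations for cyclic models concern cross-sectional data (Boushehrian et al., 2026; Dai et al., 2026).

The closest results come from control theory. Hayden et al. (2017) proved that a minimum-phase network with mutually uncorrelated rational noise is determined by its whole output spectrum. Their links are strictly proper, which excludes instantaneous effects. Weerts et al. (2018) allow instantaneous cycles, but resolve them through measured external inputs.

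In this paper, we show that the answer is yes, and we determine when. The key idea is that the squared coherence between the true error of an outcome and its error in a rival model is itself a causal filter. Being real, it must be constant. Its value can then be read at the point at infinity, where only the longest lags matter.

Our contributions are two-fold. First, we give a necessary and sufficient graphical criterion for identification under unrestricted serial correlation. It needs no external instrument, non-Gaussianity, faithfulness or genericity. Second, we show that finitely many visits suffice although the error law is infinite-dimensional, and we find the worst-case number for stationary data within a factor of three.

Section 2 sets up the model, and Section 3 develops the identification theory. Section 4 treats estimation, and Section 5 concludes. All proofs are in Appendix A.

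## 2. Data-Generating Model

Let $\boldsymbol Y_j\in\mathbb R^Q$ be the centered outcomes of an individual at visit $j$. For a known bound $L\ge1$ on the number of lags, consider

$$\boldsymbol Y_j=\sum_{\ell=0}^{L}\boldsymbol B_\ell \boldsymbol Y_{j-\ell}+\boldsymbol E_j. \tag{1}$$

The matrix $\boldsymbol B_0$ has zero diagonal, and its support is the instantaneous graph, which may contain cycles. Write $\boldsymbol W(z)=\boldsymbol I-\sum_\ell \boldsymbol B_\ell z^\ell$ and let $\mathsf z$ be the backshift operator. Then (1) reads $\boldsymbol W(\mathsf z)\boldsymbol Y=\boldsymbol E$.

**Assumption 1 (Nondegenerate Errors)** *Every finite collection of the variables $E_{jq}$ has a finite, nonsingular covariance matrix.*

**Assumption 2 (Sampling Regime)** *One of the following is known to hold.*

- *Stationary regime: $j\in\mathbb Z$, the process $\boldsymbol E$ is weakly stationary, $\det \boldsymbol W(z)\ne0$ for $|z|\le1$, and $\boldsymbol Y=\boldsymbol W(\mathsf z)^{-1}\boldsymbol E$.*
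- *Initialized regime: (1) holds for $j\ge1$ with $\boldsymbol Y_j=\boldsymbol 0$ for $j\le0$, and $\boldsymbol I-\boldsymbol B_0$ is invertible. The errors need not be stationary.*

The initialized regime drops lags that precede the first visit, as does the likelihood in Appendix B of Jin et al. (2025).

Filtering both sides of one equation changes its coefficients, but merely gives its error a different autocorrelation. The target of identification should be unaffected by this operation.

**Definition 1 (Direct Responses)** *The direct responses of outcome $q$ are the rational functions $-W_{qp}(z)/W_{qq}(z)$ for $p\ne q$.*

Their Taylor coefficients trace the response of outcome $q$ to a unit impulse in outcome $p$, with all outcomes other than $q$ controlled. They determine row $q$ of $\boldsymbol B_0$ and the set of outcomes that act directly on $q$. They also determine every coefficient in row $q$ of $\boldsymbol W$, once any common polynomial factor of that row is cancelled.

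**Definition 2 (Longest-Lag Matrix)** *Let $m_q$ be the largest degree in row $q$ of $\boldsymbol W(z)$. The longest-lag matrix $\boldsymbol H$ has as its $(q,p)$ entry the coefficient of $z^{m_q}$ in $W_{qp}(z)$.*

This is the leading row coefficient matrix of linear systems theory (Kailath, 1980). We encode prior knowledge by a graph $\mathcal P$ on $\{1,\dots,Q\}$, with directed and bidirected edges between distinct vertices.

**Definition 3 (Model Class)** *The class $\mathcal M(\mathcal P)$ consists of all models (1) that satisfy Assumptions 1–2, have $\boldsymbol H$ invertible, and obey the following for $p\neq q$:*

*(i) $H_{qp}=0$ unless $p\to q$ is in $\mathcal P$;*

*(ii) $\operatorname{Cov}(E_{jq},E_{kp})=0$ for all $j,k$ unless $p\leftrightarrow q$ is in $\mathcal P$.*

**Remark 4** The graph $\mathcal P$ is not the causal graph, as it leaves all coefficients at lags below $m_q$ free. If no directed edge enters $q$, then the own past of $q$ outlasts every other term in its equation. This is a finite-lag form of the memory argument of Jin et al. (2025). If every $m_p$ equals $L$ and no directed edge leaves $q$, then $Y_{j-L,q}$ satisfies their graphical condition for an instrument.

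## 3. Causal Identification Theory

We first introduce the function that compares two models. We then state the identification theorem, explain its ingredients, and show that its number of visits has the right order.

### 3.1 Preliminaries

**Definition 5 (Identifiability)** *Outcome $q$ is identifiable in $\mathcal M(\mathcal P)$ from $J$ visits if any two models in the class with the same covariance matrix of $(\boldsymbol Y_1,\dots,\boldsymbol Y_J)$ give $q$ the same direct responses.*

A weakly stationary process $\boldsymbol X$ has a matrix-valued spectral measure $\boldsymbol F$ on the unit circle, with $\operatorname{Cov}(\boldsymbol X_{j+h},\boldsymbol X_j)=\int z^{-h}\,d\boldsymbol F$. A filter $\boldsymbol T(\mathsf z)$ changes it to $\boldsymbol T\boldsymbol F\boldsymbol T^*$. Under Assumption 1, the spectral measure of each error has infinite support. Otherwise a real polynomial vanishing on the support would annihilate that error.

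Put $N=QL$. Given two matrix polynomials $\boldsymbol W,\boldsymbol W'$ of the form above, define

$$\boldsymbol T=\boldsymbol W'\boldsymbol W^{-1},\quad \boldsymbol S=\boldsymbol T^{-1},\quad \chi=\det \boldsymbol W,\quad \chi'=\det \boldsymbol W',\quad \boldsymbol A=\chi \boldsymbol T,\quad \boldsymbol A'=\chi'\boldsymbol S .$$

By the adjugate formula, $\chi$, $\chi'$ and the entries of $\boldsymbol A$ and $\boldsymbol A'$ are real polynomials of degree at most $N$. If $\boldsymbol W$ generates the data, the residuals of $\boldsymbol W'$ are $\boldsymbol E'=\boldsymbol W'(\mathsf z)\boldsymbol Y=\boldsymbol T(\mathsf z)\boldsymbol E$.

**Definition 6 (Relative Gain)** *The relative gain at outcome $q$ is $R_q(z)=T_{qq}(z)S_{qq}(z)$.*

It is a diagonal entry of the relative gain array of $\boldsymbol T$, introduced by Bristol (1966) for process control.

### 3.2 Main Results

**Theorem 7 (Causal Identification)** *Fix a graph $\mathcal P$ and an outcome $q$.*

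*(i) Suppose $q$ lies on no directed cycle and no bidirected edge of $\mathcal P$. Then $q$ is identifiable in $\mathcal M(\mathcal P)$ from $(3Q+1)L+1$ visits in the stationary regime, and from $2QL+1$ visits in the initialized regime.*

*(ii) Otherwise, in either regime, $\mathcal M(\mathcal P)$ contains two Gaussian models that generate the same process $\boldsymbol Y$ and give $q$ different instantaneous parents.*

Thus the entire model is identifiable exactly when $\mathcal P$ is a directed acyclic graph. For example, the second simulation design of Jin et al. (2025) has an instantaneous three-cycle and a triangular $\boldsymbol B_1$ with nonzero diagonal. Knowing this shape of $\boldsymbol B_1$ identifies the cycle, whatever the distribution and autocorrelation of each error.

**Remark 8** Part (i) asks for the absence of confounding only at $q$. The remaining errors may be correlated with each other at all leads and lags.

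**Remark 9** Invertibility of $\boldsymbol H$ cannot be omitted. Take $\boldsymbol W=\operatorname{diag}(1-z/2,\,1)$ with independent standard normal errors. Multiply on the left by a small rotation and rescale the rows. The process is unchanged and outcome 1 gains an instantaneous parent. The new longest-lag matrix is singular, and its only edge is $1\to2$.

We now explain the proof of Theorem 7(i). Suppose for the moment that two stationary models agree at all lags, and that $E_q$ and $E'_q$ have spectral densities $d$ and $d'$. Their cross-spectrum is $T_{qq}d$ according to the first model and $d'\overline{S_{qq}}$ according to the second. Their squared coherence is therefore $T_{qq}S_{qq}=R_q$. This function is real on the unit circle and analytic inside it, so it is constant. The first lemma finds the constant.

**Lemma 10** *Suppose $\boldsymbol W$ and $\boldsymbol W'$ have invertible longest-lag matrices satisfying Definition 3(i), and $q$ lies on no directed cycle of $\mathcal P$. Then $R_q(z)\to1$ as $z\to\infty$.*

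Coherence one means that the rival error is a filtered copy of the true error, so the two equations agree. For rational spectra known in full, constancy can also be derived from the uniqueness of minimum-phase spectral factors, the tool of Hayden et al. (2017). Finitely many visits, however, determine no value of a spectrum. The next two lemmas obtain the conclusion from a finite window.

**Lemma 11** *Let $(\boldsymbol W,\boldsymbol E)$ be a stationary model satisfying Assumptions 1–2, with $E_q$ uncorrelated with the other errors at all lags. Let $\det\boldsymbol W'(z)\neq0$ for $|z|\le1$, and suppose its residuals satisfy*

$$\operatorname{Cov}(E'_{j+h,r},E'_{jq})=0\qquad\text{for all } r\ne q,\ |h|\le 3N. \tag{2}$$

*Then $R_q$ is constant. If the constant is $1$, then $T_{qp}=0$ for all $p\ne q$.*

**Lemma 12** *Let two initialized models satisfying Assumptions 1–2 have the same covariances over $J\ge2N+1$ visits. Suppose that in both, the error of $q$ is uncorrelated with the other errors at all pairs of visits. Then the conclusions of Lemma 11 hold.*

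Every additional visit adds of order $Q^2$ moment conditions, so one might expect the number of visits not to grow with $Q$. In the worst case it must. Let $\varnothing$ denote the graph with no edges.

**Theorem 13 (Number of Visits)** *Let $Q\ge3$ and $L\ge1$. There are two stationary Gaussian models in $\mathcal M(\varnothing)$ with the same distribution over $(Q+1)L-1$ consecutive visits and different matrices $\boldsymbol B_0$. No row of either model has a common factor, and exactly one of the models contains the edge $Y_{j-L+1,1}\to Y_{jQ}$.*

Since $\mathcal M(\varnothing)\subseteq\mathcal M(\mathcal P)$, and the outcomes can be relabeled, this lower bound holds for every $\mathcal P$ and every $q$. We next specialize to the lag structure reported by Jin et al. (2025).

**Corollary 14** *Let $L=1$ and $\boldsymbol B_1=\operatorname{diag}(b_1,\dots,b_Q)$ with all $b_q\ne0$. Suppose Assumptions 1–2 hold and the error processes are mutually uncorrelated. Then $\boldsymbol B_0$ is identifiable from $3Q+2$ stationary visits or $2Q+1$ initialized visits. So is $b_q$ for each outcome that has an instantaneous parent. For $Q\ge3$, the distribution of $Q$ stationary visits need not determine the instantaneous graph.*

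Lastly, the stationary result extends to time-invariant confounders, and to short panels when the error memory is limited.

**Corollary 15** *Let $q$ be as in Theorem 7(i), in the stationary regime.*

*(i) Suppose only $\boldsymbol Y_j+\boldsymbol\alpha$ is observed, where $\boldsymbol\alpha$ is an arbitrary random vector that does not vary with $j$. Then the distribution of $(3Q+1)L+2$ visits determines the direct responses of $q$.*

*(ii) Among models whose errors form a causal vector autoregression of order at most $m$, outcome $q$ is identifiable from $m+L+1$ visits, for every $Q$.*

## 4. Structural Learning

Lemma 11 places only moment conditions on the rival model, so estimation does not require fitting the error dynamics. Consider the stationary setting of Corollary 14. Suppose $n$ independent, identically distributed individuals each have $3Q+2$ visits, and the outcomes have finite fourth moments.

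Let $\Theta$ be a compact set of parameters $\theta'=(\boldsymbol B_0',\boldsymbol b')$ that contains the truth. Require that throughout $\Theta$, all $b_q'\ne0$ and $\det \boldsymbol W'(z)\neq0$ for $|z|\le1$. Let $g(\theta')$ list the residual cross-covariances

$$\operatorname{Cov}(E'_{2+h,q},E'_{2,p}),\qquad p\ne q,\quad 0\le h\le 3Q,$$

and let $\hat\theta$ minimize the Euclidean norm of its sample version $\hat g$ over $\Theta$. Criteria of this kind are familiar from covariance restrictions in econometrics (Hausman et al., 1987) and from signal separation (Weinstein et al., 1993). The next result shows that this one has no false solutions and attains the parametric rate.

**Theorem 16** *For every such model, $\hat{\boldsymbol B}_0-\boldsymbol B_0=O_p(n^{-1/2})$. Hence retaining the entries of $\hat{\boldsymbol B}_0$ that exceed $n^{-1/4}$ in absolute value recovers the instantaneous graph with probability tending to one.*

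## 5. Conclusion

Serial correlation invalidates lagged outcomes as instruments, yet they still identify instantaneous feedback. What is required is acyclicity of the longest lags, together with the absence of confounding at the outcome of interest. For the lag structure found by Jin et al. (2025), this removes both non-Gaussianity and serial independence. Their theorem still covers other cases, since it needs only one instrument per cycle.

Several questions remain. The exact worst-case number of visits is open, and so is whether a number independent of $Q$ suffices for generic parameters. The criterion in Section 4 is not convex, and we have not studied its computation or its finite-sample behavior.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 7

**Proof** (i) Take two models in $\mathcal M(\mathcal P)$ with the same covariances over the stated number of visits.

In the stationary regime this number is $J=3N+L+1$. The residuals $\boldsymbol E'_{L+1},\dots,\boldsymbol E'_J$ are linear in $\boldsymbol Y_1,\dots,\boldsymbol Y_J$, so their covariances are the same under both models. Under the second model they are its errors. Hence (2) holds and Lemma 11 applies. In the initialized regime, Lemma 12 applies directly.

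In both cases $R_q$ is constant, and the constant is $1$ by Lemma 10. Thus $T_{qp}=0$ for $p\neq q$. Row $q$ of $\boldsymbol W'=\boldsymbol T\boldsymbol W$ is then $T_{qq}$ times row $q$ of $\boldsymbol W$, so the direct responses agree.

(ii) Let all $E_{jp}$ be independent standard normal variables.

Suppose first that $p\leftrightarrow q$ is in $\mathcal P$. Take $\boldsymbol W=(1-z/2)\boldsymbol I$ and $\boldsymbol W'=\boldsymbol W-\boldsymbol e_q\boldsymbol e_p^\top$. They have the same determinant and the same longest-lag matrix $-\boldsymbol I/2$. The only error that changes is $E'_{jq}=E_{jq}-Y_{jp}$, and it is correlated with no other error except that of $p$. The new errors are an invertible filtering of the old ones, so Assumption 1 holds. Both models lie in $\mathcal M(\mathcal P)$, and $p$ is an instantaneous parent of $q$ only in the second.

Suppose next that $q$ lies on a directed cycle of length $k$. We move the non-uniqueness of static Gaussian cycles (Drton et al., 2011) to the longest lag. Let $\boldsymbol C$ be a $k\times k$ signed permutation matrix supported on the edges of the cycle, whose signs have product $(-1)^{k+1}$. Then $\det(\boldsymbol I+\boldsymbol C)=2$. For $t\neq1$ near $1$, put $\boldsymbol V=\boldsymbol I+t\boldsymbol C$ and $\boldsymbol V'=t\boldsymbol I+\boldsymbol C$. Both are invertible, and

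$$\boldsymbol V^\top \boldsymbol V=(1+t^2)\boldsymbol I+t(\boldsymbol C+\boldsymbol C^\top)=\boldsymbol V'^\top \boldsymbol V'.$$

So $\boldsymbol O=\boldsymbol V'\boldsymbol V^{-1}$ is orthogonal and close to $\boldsymbol I$. Its row $q$ has a nonzero off-diagonal entry, because the rows $q$ of $\boldsymbol V$ and $\boldsymbol V'$ are not proportional.

Extend $\boldsymbol V,\boldsymbol V',\boldsymbol O$ by the identity outside the cycle, and let $\boldsymbol\Lambda$ be the diagonal part of $\boldsymbol O$. Define

$$\boldsymbol W=\boldsymbol I-\tfrac z4\boldsymbol V,\qquad \boldsymbol W'=\boldsymbol\Lambda^{-1}\boldsymbol O\boldsymbol W=\boldsymbol\Lambda^{-1}\big(\boldsymbol O-\tfrac z4\boldsymbol V'\big).$$

Neither determinant vanishes for $|z|\le1$, since $\|\boldsymbol V\|<4$. Both longest-lag matrices are invertible and have their off-diagonal entries on the cycle. The errors $\boldsymbol\Lambda^{-1}\boldsymbol O\boldsymbol E_j$ have independent normal components. Both models therefore lie in $\mathcal M(\mathcal P)$ and generate the same process. Outcome $q$ has an instantaneous parent only in the second. ■

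### A.2 Proof of Lemma 10

**Proof** As $z\to\infty$, we have $\boldsymbol W=\operatorname{diag}(z^{m_p})\{\boldsymbol H+O(1/z)\}$, and likewise for $\boldsymbol W'$. With $\boldsymbol X=\boldsymbol H'\boldsymbol H^{-1}$, this gives

$$T_{qq}=z^{m_q'-m_q}\{X_{qq}+O(1/z)\},\qquad S_{qq}=z^{m_q-m_q'}\{(\boldsymbol X^{-1})_{qq}+O(1/z)\}.$$

Hence $R_q\to X_{qq}(\boldsymbol X^{-1})_{qq}$.

Consider the matrices whose $(r,p)$ entry vanishes unless $r=p$ or $\mathcal P$ has a directed path from $p$ to $r$. They form an algebra, which is closed under inversion by the Cayley–Hamilton theorem. It contains $\boldsymbol H$ and $\boldsymbol H'$, and hence $\boldsymbol X$ and $\boldsymbol X^{-1}$. If $X_{qp}(\boldsymbol X^{-1})_{pq}\ne0$ for some $p\ne q$, there would be directed paths both ways between $p$ and $q$, placing $q$ on a cycle. Therefore

$$1=\sum_pX_{qp}(\boldsymbol X^{-1})_{pq}=X_{qq}(\boldsymbol X^{-1})_{qq}.\qquad■$$

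### A.3 Proof of Lemma 11

**Proof** Let $\boldsymbol M$ be the spectral measure of $\boldsymbol E$, and put $\mu=M_{qq}$. By hypothesis, $M_{qp}=0$ for $p\ne q$. The residuals have spectral measure $\boldsymbol F=\boldsymbol T\boldsymbol M\boldsymbol T^*$, so $\boldsymbol S\boldsymbol F=\boldsymbol M\boldsymbol T^*$. Take the $(q,q)$ entry and multiply by $\chi'$:

$$\nu:=\sum_{r\ne q}A'_{qr}F_{rq}=\chi'\,\overline{T_{qq}}\,\mu-A'_{qq}F_{qq}. \tag{3}$$

By (2), each $F_{rq}$ with $r\ne q$ annihilates $z^h$ for $|h|\le3N$. Since $\deg A'_{qr}\le N$,

$$\int\psi\,d\nu=0\quad\text{for every Laurent polynomial }\psi\text{ with exponents in }[-3N,2N]. \tag{4}$$

*Constancy.* On the unit circle, define

$$\rho=|\chi\chi'|^2\operatorname{Im}R_q=\operatorname{Im}\big(A_{qq}A'_{qq}\overline{\chi\chi'}\big).$$

This is a real-valued Laurent polynomial with exponents in $[-2N,2N]$. Thus (4) applies to $\psi=\rho\,\overline{A'_{qq}}$. Using $\overline{A'_{qq}}\,\chi'=|\chi'|^2\,\overline{S_{qq}}$ in (3), we get

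$$0=\int\rho\,|\chi'|^2\,\overline{R_q}\,d\mu-\int\rho\,|A'_{qq}|^2\,dF_{qq}.$$

The second integral is real. Taking imaginary parts gives

$$\int|\chi|^2|\chi'|^4(\operatorname{Im}R_q)^2\,d\mu=0.$$

So $\rho$ vanishes on the support of $\mu$. That support is infinite, and hence $\rho$ vanishes on the whole circle. Now $R_q$ is analytic near the closed unit disk and real on its boundary. By the maximum principle $\operatorname{Im}R_q=0$ in the disk, so $R_q$ is constant.

*The case $R_q=1$.* Let $\kappa$ be the spectral measure of $\xi=\sum_{p\ne q}T_{qp}(\mathsf z)E_p$. Then $F_{qq}=|T_{qq}|^2\mu+\kappa$. Also

$$A'_{qq}|T_{qq}|^2=\chi'R_q\overline{T_{qq}}=\chi'\,\overline{T_{qq}},$$

so (3) becomes $\nu=-A'_{qq}\kappa$. Taking $\psi=\overline{A'_{qq}}$ in (4) gives $\int|A'_{qq}|^2d\kappa=0$, that is, $A'_{qq}(\mathsf z)\xi=0$. Applying $\chi(\mathsf z)$ yields

$$\sum_{p\ne q}(A'_{qq}A_{qp})(\mathsf z)E_p=0.$$

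At each visit this is a finite linear combination of errors, so Assumption 1 forces $A'_{qq}A_{qp}=0$ for all $p\ne q$. Since $R_q=1$, the polynomial $A'_{qq}$ is nonzero. Hence $A_{qp}=0$ and $T_{qp}=0$. ■

### A.4 Proof of Lemma 12

**Proof** Let $Z$ be the $J\times J$ lower shift matrix. A power series $f$ acts on the first $J$ visits as the lower triangular matrix $f(Z)$. This action respects sums and products, and $f(Z)=0$ exactly when $z^J$ divides $f$. All entries of $\boldsymbol T$ and $\boldsymbol S$ are power series, since $\chi(0)\chi'(0)\ne0$.

Let $E_p,E'_p\in\mathbb R^J$ collect the errors and residuals of outcome $p$ under the first model. The residuals have the covariances of the second model's errors. Put $D=\operatorname{Cov}(E_q)$ and $D'=\operatorname{Cov}(E'_q)$. Expanding first $E'_q$ in terms of $\boldsymbol E$, and then $E_q$ in terms of $\boldsymbol E'$, gives

$$T_{qq}(Z)D=\operatorname{Cov}(E'_q,E_q)=D'S_{qq}(Z)^\top .$$

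Consequently

$$R_q(Z)D=S_{qq}(Z)D'S_{qq}(Z)^\top. \tag{5}$$

The right side is symmetric and $D$ is positive definite. Hence $D^{-1/2}R_q(Z)D^{1/2}$ is symmetric, and $R_q(Z)$ is diagonalizable. It is also triangular with constant diagonal $c=R_q(0)$, so $R_q(Z)=cI$. Thus $z^J$ divides $A_{qq}A'_{qq}-c\chi\chi'$. This polynomial has degree at most $2N<J$, so it is zero and $R_q=c$.

If $c=1$, then $S_{qq}(Z)^{-1}=T_{qq}(Z)$, and (5) gives $D'=T_{qq}(Z)DT_{qq}(Z)^\top$. On the other hand,

$$D'=T_{qq}(Z)DT_{qq}(Z)^\top+\operatorname{Cov}\Big(\sum_{p\ne q}T_{qp}(Z)E_p\Big).$$

By Assumption 1, $T_{qp}(Z)=0$ for $p\neq q$. So $z^J$ divides $A_{qp}$, whose degree is at most $N$. Hence $T_{qp}=0$. ■

### A.5 Proof of Theorem 13

Call a real matrix polynomial *monic* if it has the form $\boldsymbol K(z)=\sum_{\ell=0}^L\boldsymbol K_\ell z^\ell$ with $\boldsymbol K_L=\boldsymbol I$. Let $\mathcal D$ be the space of continuous maps $\boldsymbol d$ from the unit circle to $\mathbb R^Q$ with $\boldsymbol d(\bar z)=\boldsymbol d(z)$. Densities and integrals below refer to the uniform probability measure on the circle.

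We first show that a nearby polynomial satisfying the moment conditions is part of a genuine model.

**Lemma 17** *Let $\boldsymbol K$ be monic, and let $\det\boldsymbol K$ have $N$ distinct roots, all outside the closed unit disk. Suppose that at each root, the left null vector of $\boldsymbol K$ has no zero entry. Let $\boldsymbol Y=\boldsymbol K(\mathsf z)^{-1}\boldsymbol E$, where the errors are mutually uncorrelated with positive spectral densities $\boldsymbol d\in\mathcal D$. Fix $J>L$.*

*Let $\boldsymbol K'$ be monic and sufficiently close to $\boldsymbol K$, and suppose $\boldsymbol K'(\mathsf z)\boldsymbol Y$ has no cross-covariances at lags $|h|\le J-L-1$. Then there is a positive $\boldsymbol d'\in\mathcal D$ such that $(\boldsymbol K',\boldsymbol d')$ and $(\boldsymbol K,\boldsymbol d)$ give the same covariances over $J$ visits.*

**Proof** Let $\mathcal S$ be the space of real matrix sequences $(\boldsymbol\Gamma_h)_{|h|<J}$ with $\boldsymbol\Gamma_{-h}=\boldsymbol\Gamma_h^\top$. Define a linear map $\Psi_K:\mathcal D\to\mathcal S$ by

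$$\Psi_K(\boldsymbol f)_h=\int z^{-h}\boldsymbol K^{-1}\operatorname{diag}(\boldsymbol f)(\boldsymbol K^{-1})^*.$$

Its image lies in the subspace

$$\mathcal C_K=\Big\{\boldsymbol\Gamma\in\mathcal S:\ \sum_{k,\ell}\boldsymbol K_k\boldsymbol\Gamma_{h-k+\ell}\boldsymbol K_\ell^\top\text{ is diagonal for }|h|\le J-L-1\Big\}.$$

Every linear functional on $\mathcal S$ is uniquely of the form $\sum_h\operatorname{tr}(\boldsymbol M_h\boldsymbol\Gamma_h)$ with $(\boldsymbol M_h)\in\mathcal S$. Represent it by $\boldsymbol M(z)=\sum_h\boldsymbol M_hz^{-h}$. The functionals that vanish on $\mathcal C_K$ are the linear combinations of its defining constraints, namely

$$\boldsymbol M(z)=\boldsymbol K(1/z)^\top \boldsymbol U(z)\boldsymbol K(z). \tag{6}$$

Here $\boldsymbol U$ ranges over real Laurent polynomial matrices with zero diagonal, exponents of absolute value at most $J-L-1$, and $\boldsymbol U(1/z)^\top=\boldsymbol U(z)$. The map $\boldsymbol U\mapsto \boldsymbol M$ is injective for every monic $\boldsymbol K$. Thus $\dim\mathcal C_K$ does not depend on $\boldsymbol K$.

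*The image of $\Psi_K$ is all of $\mathcal C_K$.* Let $\boldsymbol M$ annihilate the image, and define a rational matrix $\boldsymbol U$ by (6). It satisfies $\boldsymbol U(1/z)^\top=\boldsymbol U(z)$, and its diagonal belongs to $\mathcal D$. The value of the functional at $\Psi_K(\boldsymbol f)$ is $\sum_p\int f_pU_{pp}$. Taking $f_p=U_{pp}$ shows that the diagonal of $\boldsymbol U$ is zero.

Let $\lambda$ be a root of $\det\boldsymbol K$, with left null vector $\boldsymbol y^\top$. Then $\boldsymbol K^{-1}$ has a simple pole at $\lambda$, and the rows of its residue are multiples of $\boldsymbol y^\top$. The factor $\boldsymbol K(1/z)^{-\top}\boldsymbol M(z)$ is analytic at $\lambda$. So $\boldsymbol U$ has at most a simple pole there, with residue of the form $\boldsymbol u\boldsymbol y^\top$. This residue has zero diagonal and $\boldsymbol y$ has no zero entry, so $\boldsymbol u=\boldsymbol 0$.

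By symmetry, $\boldsymbol U$ has no pole at $1/\lambda$ either, and so it is a Laurent polynomial. It is $O(z^{J-1-L})$ at infinity, and symmetry bounds its negative exponents in the same way. Hence $\boldsymbol M$ vanishes on $\mathcal C_K$, which proves the claim.

*Perturbation.* Choose a finite-dimensional subspace $\mathcal D_0\subset\mathcal D$ that $\Psi_K$ maps bijectively onto $\mathcal C_K$. For $\boldsymbol K'$ near $\boldsymbol K$, the map $\Psi_{K'}$ is injective on $\mathcal D_0$, with uniformly bounded inverse. By equality of dimensions, it maps $\mathcal D_0$ onto $\mathcal C_{K'}$.

The hypothesis says that $\Psi_K(\boldsymbol d)\in\mathcal C_{K'}$. Therefore

$$\Psi_K(\boldsymbol d)-\Psi_{K'}(\boldsymbol d)=\Psi_{K'}(\boldsymbol f)$$

for some $\boldsymbol f\in\mathcal D_0$, and $\|\boldsymbol f\|_\infty\to0$ as $\boldsymbol K'\to\boldsymbol K$. Take $\boldsymbol d'=\boldsymbol d+\boldsymbol f$. ■

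**Proof of Theorem 13** Let $\chi(z)=\prod_{k=2}^{N+1}(z-k)$. Among real polynomials of degree at most $N-1$, let $\mathcal U$ be the set of those with $N-1$ roots in the open unit disk. This set is open and nonempty.

*Step 1: the polynomial $\boldsymbol K$.* Choose $a_1,\dots,a_Q\in\mathcal U$ so that the $N$ polynomials $z^\ell a_p$, $0\le\ell<L$, form a basis modulo $\chi$. This is possible because the basis condition says that a certain polynomial in the coefficients is nonzero. It holds for $a_p=z^{(p-1)L}$, and hence on a dense set.

Expand each $z^La_p$ in this basis, and write $\boldsymbol a=(a_1,\dots,a_Q)$. We obtain a monic $\boldsymbol K$ and a row vector $\boldsymbol\delta$ of polynomials of degree at most $L-1$ with

$$\boldsymbol a(z)\boldsymbol K(z)=\chi(z)\boldsymbol\delta(z). \tag{7}$$

*Step 2: a missing edge.* Since $Q\ge3$, some hyperplane contains both $\boldsymbol e_1$ and $\boldsymbol K_{L-1}\boldsymbol e_1$. Choose an invertible matrix $\boldsymbol G$ with first column $\boldsymbol e_1$ and all columns close to $\boldsymbol e_1$, such that its first $Q-1$ columns span this hyperplane. Replace $(\boldsymbol a,\boldsymbol K,\boldsymbol\delta)$ by $(\boldsymbol a\boldsymbol G,\boldsymbol G^{-1}\boldsymbol K\boldsymbol G,\boldsymbol\delta \boldsymbol G)$. Then (7) still holds, each $a_p$ is still in $\mathcal U$, and $(\boldsymbol K_{L-1})_{Q1}=0$.

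Next replace $z$ by $z+t$ in all of $\boldsymbol a,\boldsymbol K,\chi,\boldsymbol\delta$. For small $t\ne0$, these properties persist and the roots of $\chi$ stay outside the closed disk. In addition, $a_1(0)\ne0$ and every $K_{pp}(0)\ne0$.

At each root $\lambda$ of $\chi$, the vector $\boldsymbol a(\lambda)$ has no zero entry and is a left null vector of $\boldsymbol K(\lambda)$. Hence $\det\boldsymbol K=\chi$, both being monic of degree $N$. So $\boldsymbol K$ meets the conditions of Lemma 17.

*Step 3: the rival.* Give $\boldsymbol K$ independent Gaussian error processes with spectral densities $d_p=|a_p|^{-2}$. Put

$$\boldsymbol K'=\boldsymbol K+\varepsilon\,\boldsymbol e_Q\boldsymbol\delta,$$

which is monic. Only residual $Q$ changes. By (7), $\boldsymbol\delta \boldsymbol K^{-1}=\boldsymbol a/\chi$. So for $p<Q$, the cross-spectral density of residuals $Q$ and $p$ is

$$\varepsilon\frac{a_p}{\chi}d_p=\frac{\varepsilon z^{N-1}}{\chi(z)\,\tilde a_p(z)},\qquad \tilde a_p(z)=z^{N-1}a_p(1/z).$$

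The denominator has no zero in the closed disk. Hence all residual cross-covariances vanish for $|h|\le N-2$.

For small $\varepsilon\ne0$, Lemma 17 with $J=N+L-1$ gives a second Gaussian model with the same distribution over $J$ visits. Dividing each row of $\boldsymbol K$ and $\boldsymbol K'$ by its diagonal entry at $z=0$ puts both models in $\mathcal M(\varnothing)$.

*Step 4: the models differ.* By (7), row $Q$ of $\boldsymbol K'(0)$ is

$$\{\boldsymbol e_Q^\top+\varepsilon \boldsymbol a(0)/\chi(0)\}\boldsymbol K(0).$$

Since $a_1(0)\ne0$ and $\boldsymbol K(0)$ is invertible, this is not proportional to row $Q$ of $\boldsymbol K(0)$. So the matrices $\boldsymbol B_0$ differ in row $Q$.

Comparing leading terms in (7) shows that the coefficient of $z^{L-1}$ in $\delta_1$ is the leading coefficient of $a_1$. Hence $(\boldsymbol K'_{L-1})_{Q1}\neq0$, and the stated edge appears only in the second model.

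Finally, a common root in row $p$ would make $\boldsymbol e_p^\top$ a left null vector there. This is impossible for $\boldsymbol K$, and by continuity also for $\boldsymbol K'$ when $\varepsilon$ is small. ■

### A.6 Proofs of Corollaries 14 and 15

**Proof of Corollary 14** Here $\boldsymbol H=-\operatorname{diag}(b_1,\dots,b_Q)$, so Theorem 7(i) applies to every outcome with $\mathcal P=\varnothing$. The direct responses are $(\boldsymbol B_0)_{qp}/(1-b_qz)$. They determine $\boldsymbol B_0$, and they determine $b_q$ when row $q$ of $\boldsymbol B_0$ is nonzero. For $L=1$, the two models constructed in Section A.5 have diagonal invertible $\boldsymbol B_1$ and differ in an instantaneous edge. ■

**Proof of Corollary 15** (i) Differencing consecutive visits removes $\boldsymbol\alpha$ and costs one visit. The differences satisfy (1) with errors $\boldsymbol E_j-\boldsymbol E_{j-1}$. These errors obey Assumption 1 and Definition 3(ii), so Theorem 7(i) applies.

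(ii) The outcomes form a causal vector autoregression of order at most $m+L$, with nonsingular innovation covariance. The Yule–Walker equations determine all of its autocovariances from those at lags $0,\dots,m+L$. Two such models that agree over $m+L+1$ visits therefore agree over any number of visits, and Theorem 7(i) applies. ■

### A.7 Proof of Theorem 16

**Proof** Let $\mathcal Z$ be the affine space of parameters with $\boldsymbol B_0'=\boldsymbol B_0$ and with $b_q'=b_q$ for every outcome that has an instantaneous parent. On $\mathcal Z$ the matrix $\boldsymbol T$ is diagonal, so $g=0$. Conversely, Lemmas 10 and 11 show that every zero of $g$ in $\Theta$ lies in $\mathcal Z$. We claim that for some constant $C$,

$$\operatorname{dist}(\theta',\mathcal Z)\le C\|g(\theta')\|\qquad\text{for all }\theta'\in\Theta. \tag{8}$$

Suppose not. By compactness, there are $\theta_k\to\theta^\circ$ in $\Theta$ with $\|g(\theta_k)\|/\operatorname{dist}(\theta_k,\mathcal Z)\to0$. Then $g(\theta^\circ)=0$, so $\theta^\circ\in\mathcal Z$. Expand the quadratic map $g$ about the projection of $\theta_k$ on $\mathcal Z$, and pass to a subsequence. This gives a unit vector $v$ orthogonal to $\mathcal Z$ along which the derivative of $g$ at $\theta^\circ$ vanishes.

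The residuals at $\theta^\circ$ are mutually uncorrelated, and their spectral measures $\mu_p$ have infinite support. Let $\boldsymbol W$ and $\chi$ now refer to $\theta^\circ$, let $\dot{\boldsymbol W}$ be the derivative along $v$, and put $\boldsymbol X=\dot{\boldsymbol W}\boldsymbol W^{-1}$. The entries of $\chi \boldsymbol X$ are polynomials of degree at most $Q$, and $\boldsymbol X(\infty)$ is diagonal. The vanishing derivative says that, for $p\ne q$, the measure

$$X_{qp}\,\mu_p+\overline{X_{pq}}\,\mu_q$$

annihilates all Laurent polynomials with exponents in $[-3Q,3Q]$.

One such polynomial is $\{|\chi|^2X_{pq}\}\{|\chi|^4\operatorname{Im}(X_{qp}X_{pq})\}$. Integrating it and taking imaginary parts gives

$$\int|\chi|^6\{\operatorname{Im}(X_{qp}X_{pq})\}^2\,d\mu_p=0.$$

As in Section A.3, the product $X_{qp}X_{pq}$ is constant, and its value at infinity is zero. So one factor vanishes identically, say $X_{pq}$. Integrating $|\chi|^2\overline{X_{qp}}$ then shows that $X_{qp}=0$ as well. Thus $\boldsymbol X$ is diagonal, and $\dot W_{qp}=X_{qq}W_{qp}$ for all $p$ and $q$.

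If $q$ has an instantaneous parent $p$, then $X_{qq}=\dot W_{qp}/W_{qp}$ is constant. It is zero because $\dot W_{qq}(0)=0$, so row $q$ of $\dot{\boldsymbol W}$ vanishes. If $q$ has no such parent, the off-diagonal entries of that row vanish. Hence $v$ is parallel to $\mathcal Z$, a contradiction. This proves (8).

The map $\hat g$ is linear in the sample covariance matrix, with coefficients bounded on $\Theta$. Finite fourth moments give $\eta_n:=\sup_\Theta\|\hat g-g\|=O_p(n^{-1/2})$. At the true parameter, $\|\hat g\|\le\eta_n$, and therefore $\|g(\hat\theta)\|\le2\eta_n$. The rate follows from (8).

With probability tending to one, the estimation error is below $n^{-1/4}$, while every nonzero entry of $\boldsymbol B_0$ eventually exceeds $2n^{-1/4}$ in absolute value. This gives graph recovery. ■

## References

P. Beaudry, F. Collard, P. Fève, A. Guay, and F. Portier. Dynamic identification in VARs. NBER Working Paper 32598, 2024.

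M. F. Bellemare, T. Masaki, and T. B. Pepinsky. Lagged explanatory variables and the estimation of causal effect. *The Journal of Politics*, 79(3):949–963, 2017.

A. Boushehrian, S. Salehkaleybar, and N. Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

E. Bristol. On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control*, 11(1):133–134, 1966.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *The Annals of Statistics*, 39(2):865–886, 2011.

R. C. Fair. The estimation of simultaneous equation models with lagged endogenous variables and first order serially correlated errors. *Econometrica*, 38(3):507–516, 1970.

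M. Hatanaka. On the global identification of the dynamic simultaneous equations model with stationary disturbances. *International Economic Review*, 16(3):545–554, 1975.

J. A. Hausman, W. K. Newey, and W. E. Taylor. Efficient estimation and identification of simultaneous equation models with covariance restrictions. *Econometrica*, 55(4):849–874, 1987.

D. Hayden, Y. Yuan, and J. Gonçalves. Network identifiability from intrinsic noise. *IEEE Transactions on Automatic Control*, 62(8):3717–3728, 2017.

W. Jin, Y. Ni, A. B. Spence, L. H. Rubin, and Y. Xu. Directed cyclic graphs for simultaneous discovery of time-lagged and instantaneous causality from longitudinal data using instrumental variables. *Journal of Machine Learning Research*, 26:1–62, 2025.

T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In *Uncertainty in Artificial Intelligence*, pages 366–374, 2008.

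M. Reale, A. Lin, G. Tunnicliffe Wilson, C. Price, and B. Robertson. Graphical identification of structural vector autoregressions through lag exclusions: Consistency and reliability. arXiv:2611.40799, 2026.

W. R. Reed. On the practice of lagging variables to avoid simultaneity. *Oxford Bulletin of Economics and Statistics*, 77(6):897–905, 2015.

S. Seyedi HasanAbadi, F. Arab, E. Nozari, and A. Ghassami. Causal discovery in structural VAR models under equal noise variance. arXiv:2605.21846, 2026.

E. Sharifian, S. Salehkaleybar, and N. Kiyavash. Near-optimal experiment design in linear non-Gaussian cyclic models. In *Advances in Neural Information Processing Systems*, 2025.

H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers. Identifiability of linear dynamic networks. *Automatica*, 89:247–258, 2018.

E. Weinstein, M. Feder, and A. V. Oppenheim. Multi-channel signal separation by decorrelation. *IEEE Transactions on Speech and Audio Processing*, 1(4):405–413, 1993.
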